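# Repeated Sampling of Determinantal Point Processes in Time Nearly Linear in the Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Applications of determinantal point processes (DPPs) often need many samples from one kernel, and preprocessing can make the cost of a sample almost independent of the number of items $N$. However, known methods for general kernels take time at least quadratic in the sample size $k$. We show that nearly linear time suffices if a small fraction of the sampled items may be wrong. Every DPP or $k$-DPP, of any rank, has a summary of $N\cdot\mathrm{poly}(\log N,1/\epsilon)$ bits from which sets can be drawn in expected time $k\cdot\mathrm{poly}(\log N,1/\epsilon)$. Each set can be coupled with an exact sample so that the two differ in at most $\epsilon k$ items on average. The analysis rests on a dimension-free stability theorem: kernels that are close entry by entry define DPPs that are close in Wasserstein distance, even if their spectra are very different. We also prove that no summary of this size can guarantee small total variation error.

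## 1. Introduction

DPPs are a standard model for random subsets that balance quality against diversity (Kulesza & Taskar, 2012). When one model is sampled many times, it pays to build a data structure first, and what matters is then its size and the time per sample.

Gillenwater et al. (2019) studied this setting for $N$ items with $D$ features. Their binary tree occupies $O(ND^2)$ space and produces a sample of size $k$ in $O(k^4\log N+D)$ time. To save more time and memory, they proposed grouping similar items and treating nearly uniform groups as uniform. The savings depend on the data, and the error bound $(1+\epsilon)^k-1$ compounds over the $k$ draws. Their proposal raises a general question: is a rough record of which items are similar enough to sample an arbitrary DPP, at about the cost of writing down the answer? We prove that it is, when error is measured by the fraction of incorrect items.

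**Speed.** Our main result (Theorem 2) is a sampler that spends $\mathrm{poly}(\log N,1/\epsilon)$ time per output item and has Wasserstein error at most $\epsilon k$. It makes no assumption about rank, sparsity, conditioning or geometry. The guarantee covers every statistic that changes by at most one when an item is added or removed, such as the number of categories represented. Matching the marginals would not achieve this. If the items form $k$ orthogonal pairs of duplicates, the $k$-DPP takes one item from each pair, and independent sampling has error at least $k/2$.

**Stability.** The sampler ignores all weak correlations between items. Together these can account for almost all of the repulsion in the kernel's spectrum, so perturbation bounds in the operator or trace norm do not justify ignoring them. Theorem 1 does. It implies, for example, that changing every entry of a marginal kernel by at most $\delta$ changes at most $10\delta^{1/3}N$ items of the sample on average.

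**Memory.** Our summary holds $\mathrm{poly}(\log N,1/\epsilon)$ bits per item, whatever the values of $D$ and $k$. Theorem 3 shows that a polynomial dependence on $1/\epsilon$ is necessary, and that a total variation guarantee can require $\Omega(N)$ bits per item.

**Related work.** Dereziński (2019) and Dereziński et al. (2019) sample exactly by first drawing a small pool of candidates, an idea we also use. Barthelmé et al. (2023) reach $O(k^3\log k)$ expected time per sample for projection kernels. The best general bound is $k^\omega\,\mathrm{polylog}\,N$, where $\omega\ge2$ is the matrix multiplication exponent. It is due to Anari et al. (2022), who obtain nearly linear time for spanning trees and point to $k^\omega$ as a natural barrier for DPPs. These samplers are exact or accurate in total variation, which is stronger than our guarantee. To our knowledge, no subquadratic bound for general kernels was known under our guarantee either.

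Li et al. (2016) approximate $k$-DPPs by clustering the items. Transport distances between DPPs were studied by Lyons & Thom (2016), through monotone couplings and norms of the kernel difference, and by Decreusefond & Moroz (2020), who apply them to simulation. Jaquard & Keriven (2026) use entrywise closeness of kernels to compare statistics of fixed order. Theorem 1 controls all Lipschitz statistics at once. We credit the standard algorithmic tools where they appear.

## 2. Background and Notation

A *kernel* is a real symmetric matrix $K$ with $0\preceq K\preceq I$. Subscripts by sets denote submatrices, $\bar X$ is the complement of $X$, and $\Pi_X$ is the diagonal indicator matrix of $X$. The DPP with marginal kernel $K$ satisfies

$$\mu_K(X)=(-1)^{|\bar X|}\det(K-\Pi_{\bar X}),\qquad \sum_{X\supseteq U}\mu_K(X)=\det K_U. \tag{1}$$

For any square matrix, the first formula defines a signed measure. By multilinearity it satisfies the second formula, which determines it, and so has total mass one.

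The DPP with probabilities proportional to $\det L_X$, where $L=B^\top B$ and $B\in\mathbb R^{D\times N}$, has marginal kernel $V^\top V$ for $V=(I+BB^\top)^{-1/2}B$. Conditioning it on $|X|=k$ gives the *$k$-DPP*. We assume $N\ge2$ and $D\le N$.

The *Wasserstein distance* $\mathcal W(\mu,\nu)$ is the minimum of $\mathbb E|X\triangle Y|$ over couplings of $X\sim\mu$ and $Y\sim\nu$. Equivalently, it is the maximum of $\mu(f)-\nu(f)$ over functions $f$ that are 1-Lipschitz for the distance $|X\triangle Y|$. It is at least the total variation distance. We use three known facts.

- **(F1)** If $K\preceq K'$ are kernels, their samples can be coupled so that $X\subseteq X'$ (Lyons, 2003; Borcea et al., 2009). Hence $\mathcal W(\mu_K,\mu_{K'})\le\operatorname{tr}(K'-K)$.
- **(F2)** The $j$-DPP and the $(j+1)$-DPP of the same $L$, when both exist, can be coupled so that the second contains the first (Borcea et al., 2009, Theorem 4.19).
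- **(F3)** With probability $1-\beta$, a Gaussian projection to $O(\zeta^{-2}\log(n/\beta))$ dimensions preserves all inner products among $n$ given vectors of norm at most one, up to error $\zeta$ (Johnson & Lindenstrauss, 1984).

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ for the operator norm, the Frobenius norm and the largest absolute entry. Running times count real arithmetic operations and random draws, and a $D\times D$ eigendecomposition costs $O(D^3)$. The notation $\tilde O$ hides a fixed polynomial in $\log N$ and $1/\epsilon$.

## 3. Entrywise Stability

When $k\ll N$, most entries of a kernel are small, so entrywise errors must be measured relative to the marginals. Fix weights $p_i\in(0,1]$ and let $P=\operatorname{diag}(p)$. For $0<\eta\le1/2$, call a kernel *$\eta$-regular* if

$$\eta P\preceq K\preceq(1-\eta)I\qquad\text{and}\qquad K_{ii}\le p_i\ \text{ for all } i.$$

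We compare two DPPs by moving along the segment between their kernels. A perturbation $s$ of one column enters the derivative of Equation 1 through a random sum $s^\top y$ with $N-1$ terms. For $p\equiv1$, Cauchy–Schwarz bounds this sum by a multiple of $\sqrt N\|s\|_\infty$. Proposition 1 shows that cancellation removes the factor $\sqrt N$.

**Proposition 1.** *Let $K$ be $\eta$-regular and fix an item $b$. Let $K^\circ$ be $K$ without row and column $b$, and let $v$ be column $b$ without its diagonal entry. Draw $Z\sim\mu_{K^\circ}$ and set $y=(K^\circ-\Pi_{\bar Z})^{-1}v$. Then every fixed vector $s$ satisfies*

$$\mathbb E(s^\top y)^2\le\frac{4p_b}{\eta^2}\|s\|_2^2\qquad\text{and}\qquad\mathbb E(s^\top y)^2\le\frac{10p_b}{\eta^4}\max_a\frac{s_a^2}{p_a}.$$

All proofs are in the appendix. Summing over columns gives the stability theorem.

**Theorem 1** (Entrywise stability)**.** *Let $K,K'$ be kernels with $K_{ii},K'_{ii}\le p_i$, and let $m=\sum_ip_i$. Suppose $K'-K=E+F$ with $|E_{ij}|\le\delta\sqrt{p_ip_j}$ for all $i,j$. Then:*

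- *For every $0<\eta\le1/2$,*
$$\mathcal W(\mu_K,\mu_{K'})\le6\eta m+\frac{4\delta m}{\eta^2}+\frac{2\sqrt m\,\|F\|_F}{\eta}+\sum_i|F_{ii}|.$$
- *If $F=0$, then $\mathcal W(\mu_K,\mu_{K'})\le10\,\delta^{1/3}m$.*

For comparison, take a projection $K$ with diagonal $1/2$ and off-diagonal entries $O(N^{-1/2})$. Its distance from $I/2$ is $1/2$ in operator norm and $N/2$ in trace norm, the largest possible in both cases. Yet Theorem 1 couples its DPP with $N$ fair coin flips so that only $O(N^{5/6})$ coordinates differ on average.

## 4. Nearly Linear-Time Sampling

Let $K=V^\top V$ be a kernel, where $V$ has columns $v_i\in\mathbb R^D$. From now on $p_i=K_{ii}$ and $k=\max\{1,\operatorname{tr}K\}$. We discard items with $p_i=0$, and put $u_i=v_i/\sqrt{p_i}$ and $\rho_{ij}=u_i^\top u_j$. Since $K^2\preceq K$,

$$\sum_jp_j\rho_{ij}^2\le1. \tag{2}$$

Thus the items strongly correlated with $i$ have bounded total mass, although they may be numerous.

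The sampler draws a pool of about $k$ items and finds the strongly correlated pairs in it. It then builds a kernel on the pool that has nearly the same entries and supports fast multiplication, and samples from that kernel. For $0<\epsilon\le1/2$, the parameters are

$$r=\epsilon^{-3}\ln(N^2/\epsilon),\quad\gamma=\epsilon/r,\quad\delta=\gamma^3,\quad\tau=\gamma^4\delta^2/2,\quad t_*=\lceil\gamma^{-4}\rceil.$$

Each of them, and its reciprocal, is $\tilde O(1)$. Write $i\sim j$ if $|\rho_{ij}|\ge\delta^2/2$.

**Algorithm 1** Summary Construction

1. For each $i$, let $\pi_i$ be the least power of two that is at least $\min\{1,\max\{rp_i,1/N\}\}$.
2. Let $a_i=\sqrt{(1-\epsilon)/\pi_i}\;v_i$. Denote their Gram matrix, which is never formed, by $A$.
3. Use (F3) and rounding to find vectors $z_i$ of $\tilde O(1)$ bits with $|z_i^\top z_j-A_{ij}|\le\delta$ for all $i,j$.
4. Make each item $c$ a *center*, independently with probability $\min\{1,5p_c\ln N/\tau\}$.
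5. For each $i$, let $\mathcal C(i)$ list the centers $c$ with $c\sim i$.
6. Return the triples $(\pi_i,z_i,\mathcal C(i))$, grouped by the value of $\pi_i$.

Note that $p_i\le\pi_i\le2rp_i+2/N$. Hence $\|a_i\|\le1$, $|A_{ij}|\le|\rho_{ij}|$ and $\sum_i\pi_i\le4rk$.

Let $\sigma(x)=\min\{1,\max\{0,x\}\}$. Let $h$ be a polynomial with $0\le h\le1$ and $|h-\sigma|\le\delta/2$ on $[-t_*/\delta,t_*/\delta]$. The Bernstein polynomial of degree $\lceil4t_*^2/\delta^4\rceil$ has these properties. Both $\sigma$ and $h$ act on symmetric matrices through their eigenvalues. The map $\operatorname{shrink}(x)=\operatorname{sign}(x)(|x|-3\delta)_+$ acts entrywise.

**Algorithm 2** Sampling from the Summary

1. Put each item $i$ in the pool $S$, independently with probability $\pi_i$. Let $n=|S|$.
2. For $i,j\in S$, set $T_{ij}=z_i^\top z_j$ if $i=j$ or $\mathcal C(i)\cap\mathcal C(j)\ne\emptyset$. All other entries of $T$ are zero.
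3. Set $\Lambda_0=0$. For $t=0,\dots,t_*-1$:
   - $T_t\leftarrow$ LARGEENTRIES$(h(\Lambda_t))$;
   - $R_t\leftarrow\operatorname{shrink}(T-T_t)$;
   - $\Lambda_{t+1}\leftarrow\Lambda_t+R_t$.
4. Let $H=h(\Lambda_t)$ for the $t<t_*$ that minimizes $\|R_t\|_F$.
5. Return DRAW$(H)$.

The matrices $h(\Lambda_t)$ are only applied to vectors. LARGEENTRIES (Appendix A.5) returns a sparse entrywise approximation of its argument. DRAW (Appendix A.6) decides the items in random order, refreshing their conditional marginals only occasionally.

**The pool.** The matrix $A_S$ is rescaled to compensate for the items left out of the pool.

**Proposition 2.** *Let $\mathcal G$ be the event that $A_S$ is a kernel. Then $\Pr(\mathcal G^c)\le2\epsilon/N$, and every $f$ with $|f|\le N$ satisfies*

$$\big|\mu_{(1-\epsilon)K}(f)-\mathbb E[\mathbf 1_{\mathcal G}\,\mu_{A_S}(f)]\big|\le2\epsilon.$$

**Finding similar pairs.** Comparing all pairs in the pool would take quadratic time. Equation 2 implies that most strongly correlated pairs share a center, and that few pool items share any one center.

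**Proposition 3.** *With probability at least $1-1/N$, Algorithm 1 takes $\tilde O(NDk)$ time and returns a summary of $\tilde O(N)$ bits with the following properties. Steps 1–2 of Algorithm 2 take expected time $\tilde O(k)$, and there is a symmetric matrix $F$, depending on $S$, such that*

$$\|A_S-T-F\|_{\max}\le\delta,\qquad|T_{ij}|\le|A_{ij}|+\delta\ \ (i,j\in S), \tag{3}$$

*and $\mathbb E_S\|F\|_F^2\le\gamma^4k$.*

**Fitting a kernel.** The sparse matrix $T$ need not be a kernel, and clipping its eigenvalues would disturb its entries. Step 3 instead searches for a sparse matrix whose clipped version has the right entries. This is a dual gradient method, in the spirit of singular value thresholding (Cai et al., 2010).

**Proposition 4.** *Steps 3–4, and each product with $H$, take $\tilde O(n+\operatorname{nnz}(T))$ time. If $A_S$ is a kernel and Equation 3 holds, then with probability at least $1-\gamma$ the matrix $H$ is a kernel and*

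$$\mathcal W(\mu_{A_S},\mu_H)\le31\gamma n+9\sqrt n\,\|F\|_F/\gamma.$$

**Drawing the sample.** At our level of accuracy, a few products with the kernel suffice.

**Proposition 5.** DRAW$(H)$ *uses $\tilde O(1)$ products with $H$ and $\tilde O(n)$ further operations. If $H$ is a kernel, the output law is within Wasserstein distance $9\gamma n$ of $\mu_H$.*

Together, the four propositions give our main result.

**Theorem 2** (Nearly linear-time DPP sampling)**.** *Let $K=V^\top V$ be any kernel with $V\in\mathbb R^{D\times N}$, let $k=\max\{1,\operatorname{tr}K\}$, and let $0<\epsilon\le1/2$. With probability at least $1-1/N$ over the preprocessing:*

- *A summary of $\tilde O(N)$ bits is constructed in $\tilde O(NDk)$ time.*
- *From the summary alone, any number of independent sets can be drawn, each in expected time $\tilde O(k)$, from a law $\nu$ with $\mathcal W(\nu,\mu_K)\le\epsilon k$.*

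*The same holds for the $k$-DPP of any $L=B^\top B$ of rank at least $k$, with $O(ND^2)$ additional preprocessing. In that case every output has exactly $k$ items.*

For comparison, the tree of Gillenwater et al. (2019) spends $O(k^3\log N)$ time per output item and stores $O(D^2)$ numbers per item of the ground set. The sampler of Anari et al. (2022) spends about $k^{\omega-1}$ time per output item. Here both costs are polylogarithmic in $N$, even when $\epsilon=1/\mathrm{polylog}\,N$. Alternatively, for every $\beta>0$ there is a $c>0$ such that time $k^{1+\beta}\,\mathrm{polylog}\,N$ gives $O(k^{1-c})$ wrong items on average.

## 5. Memory Lower Bounds

Theorem 2 uses a relaxed distance and depends polynomially on $1/\epsilon$. Its memory bound requires both, even if sampling time is unlimited.

**Theorem 3** (Size of a summary)**.** *There is an absolute constant $c>0$ such that the following holds for $N\ge1/c$ and $0<\epsilon\le c$. Suppose every kernel $K$ of trace $k=N/2$ has an $s$-bit summary, from which a fixed randomized algorithm draws a set with law $\nu_K$. Then:*

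- *If $\nu_K$ is always within total variation distance $c$ of $\mu_K$, then $s\ge cN^2$.*
- *If always $\mathcal W(\nu_K,\mu_K)\le\epsilon k$, then $s\ge cN\min\{N,1/\epsilon\}$.*

## 6. Conclusion

Up to a small fraction of its items, a DPP is determined by its marginals and its strong correlations. These can be stored in polylogarithmic space per item and turned into a sample in polylogarithmic time per output item.

The result is theoretical: the hidden polynomials have high degree, and we do not claim a practical speedup. It also concerns a fixed kernel, so personalized feature weights would require a new summary. The best exponent in Theorem 1, which lies between $1/3$ and $1$, remains open.

## A. Proofs

### A.1. Proof of Proposition 1

Complements are taken in the ground set without $b$. Let $M=K^\circ-\Pi_{\bar Z}$ and $J=\Pi_Z-\Pi_{\bar Z}$. The symmetric part of $JM$ is

$$\Sigma=K_Z\oplus(I-K_{\bar Z})\succeq\eta\,(P_Z\oplus I).$$

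Hence $M$ is invertible for every $Z$. Write $G=M^{-1}$.

*A bound for each $Z$.* We have $y^\top\Sigma y=y^\top Jv$, so Cauchy–Schwarz gives

$$y^\top\Sigma y\le v_Z^\top(K_Z)^{-1}v_Z+v_{\bar Z}^\top(I-K_{\bar Z})^{-1}v_{\bar Z}\le p_b+p_b/\eta.$$

For the first term we used $K_{Z\cup\{b\}}\succeq0$, and for the second $\|v\|_2^2\le(K^2)_{bb}\le p_b$. Therefore

$$\sum_{a\in Z}p_ay_a^2+\sum_{a\notin Z}y_a^2\le2p_b/\eta^2. \tag{4}$$

It follows that $(s^\top y)^2\le2p_b\eta^{-2}\big(\sum_{a\in Z}s_a^2/p_a+\|s\|_2^2\big)$. Since $\Pr(a\in Z)\le p_a$, this proves the first inequality.

*Summation by parts.* The signed measure of $K^\circ+\alpha vv^\top+\beta ss^\top$ has total mass one. By the matrix determinant lemma, this says

$$\mathbb E\big[(1+\alpha v^\top Gv)(1+\beta s^\top Gs)-\alpha\beta(s^\top Gv)^2\big]=1.$$

Let $g(Z)=v^\top Gv$. The coefficient of $\alpha\beta$ gives $\mathbb E(s^\top y)^2=\sum_{a,c}s_as_c\,\mathbb E[g\,G_{ac}]$.

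Now $\mu_{K^\circ}(Z)G_{ac}$ is $(-1)^{|\bar Z|}$ times a cofactor of $M$ that involves neither $M_{aa}$ nor $M_{cc}$. It therefore only changes sign when the membership of $a$ or of $c$ in $Z$ is toggled. Grouping the sets $Z$ accordingly,

$$\mathbb E(s^\top y)^2=\mathbb E\Big[\sum_{a\in Z}s_a^2G_{aa}\Delta_a+\sum_{a,c\in Z,\ a\ne c}s_as_cG_{ac}\Delta_{ac}\Big], \tag{5}$$

where

$$\Delta_a=g(Z)-g(Z\setminus a),\qquad\Delta_{ac}=g(Z)-g(Z\setminus a)-g(Z\setminus c)+g(Z\setminus\{a,c\}).$$

*The differences.* Fix $Z$ and let $L=K^\circ(I-K^\circ)^{-1}$, so that $K^\circ\preceq L\preceq K^\circ/\eta$. Taking Schur complements in $M$ and in $I-K^\circ=(I+L)^{-1}$ gives

$$(G_Z)^{-1}=K_Z+K_{Z\bar Z}(I-K_{\bar Z})^{-1}K_{\bar ZZ}=I-(I+L_Z)^{-1}.$$

Thus $G_Z=I+(L_Z)^{-1}$. Put $Q=P_Z^{1/2}(L_Z)^{-1}P_Z^{1/2}$ and $x=P_Z^{1/2}y_Z$. Since $L_Z\succeq\eta P_Z$, we have $0\prec Q\preceq I/\eta$. For $U\subseteq Z$ we also have $(Q_U)^{-1}\preceq(Q^{-1})_U$, and $(Q^{-1})_{aa}=L_{aa}/p_a\le1/\eta$. Consequently

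$$\sum_cQ_{ac}^2\le Q_{aa}/\eta,\qquad\big((Q_U)^{-1}\big)_{aa}\le1/\eta\quad(a\in U). \tag{6}$$

Removing $U$ from $Z$ subtracts $\Pi_U$ from $M$. By the Woodbury identity,

$$g(Z)-g(Z\setminus U)=y_U^\top(G_U-I)^{-1}y_U=x_U^\top(Q_U)^{-1}x_U.$$

Let $\xi_a=x_a/\sqrt{Q_{aa}}$ and $t=Q_{ac}/\sqrt{Q_{aa}Q_{cc}}$. Then $\Delta_a=\xi_a^2$, and $\Delta_{ac}$ is the quadratic form of $I-\left(\begin{smallmatrix}1&t\\t&1\end{smallmatrix}\right)^{-1}$ at $(\xi_a,\xi_c)$. This matrix has norm $|t|/(1-|t|)\le2|t|/(1-t^2)$. By Equation 6 with $U=\{a,c\}$, both $Q_{aa}(1-t^2)$ and $Q_{cc}(1-t^2)$ are at least $\eta$. Hence

$$|\Delta_{ac}|\le2\eta^{-1}|Q_{ac}|(\xi_a^2+\xi_c^2).$$

*Conclusion.* Let $\kappa=\max_as_a^2/p_a$. For $a\ne c$ we have $|s_as_cG_{ac}|\le\kappa|Q_{ac}|$. So the second sum in Equation 5 is at most

$$\frac{4\kappa}\eta\sum_a\xi_a^2\sum_cQ_{ac}^2\le\frac{4\kappa}{\eta^2}\|x\|_2^2.$$

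Since $Q_{aa}\ge\eta$, the first sum is at most

$$\kappa\sum_a(p_a+Q_{aa})\xi_a^2\le\kappa(1+1/\eta)\|x\|_2^2\le\kappa\eta^{-2}\|x\|_2^2.$$

Finally, $\|x\|_2^2\le2p_b/\eta^2$ by Equation 4. ∎

### A.2. Proof of Theorem 1

For $t\in[0,1]$, the kernel $K_t=(1-2\eta)\big((1-t)K+tK'\big)+\eta P$ is $\eta$-regular. Applying (F1) twice, through $(1-2\eta)K$, gives $\mathcal W(\mu_K,\mu_{K_0})\le3\eta m$. Likewise $\mathcal W(\mu_{K'},\mu_{K_1})\le3\eta m$.

Let $\dot K=(1-2\eta)(E+F)$, and differentiate Equation 1 column by column. In term $b$, column $b$ is replaced by column $b$ of $\dot K$, so the determinant no longer depends on whether $b\in X$. Use the notation of Proposition 1 for $K_t$, with $Z=X\setminus b$, and let $s$ be the off-diagonal part of the new column. By a Schur complement, this determinant equals $\det(K_t^\circ-\Pi_{\bar Z})(\dot K_{bb}-s^\top y)$. Hence

$$\frac d{dt}\mu_{K_t}(f)=\sum_b\mathbb E_Z\Big[\big(f(Z\cup b)-f(Z)\big)\big(\dot K_{bb}-s^\top y\big)\Big].$$

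Let $f$ be 1-Lipschitz. Apply the second inequality of Proposition 1 to the part of $s$ that comes from $E$, and the first to the part that comes from $F$. Term $b$ is then at most

$$\delta p_b+\sqrt{10}\,\delta p_b/\eta^2+|F_{bb}|+2\sqrt{p_b}\,\|F_{\cdot b}\|_2/\eta$$

in absolute value. Summing over $b$ with Cauchy–Schwarz and integrating over $t$ proves the first claim.

For the second claim, take $\eta=\delta^{1/3}$ when $0<\delta\le1/8$. The case $\delta=0$ is trivial, and for $\delta>1/8$ the bound $\mathcal W\le2m$ suffices. ∎

### A.3. Proof of Proposition 2

For each set $U$ we have $\Pr(U\subseteq S)\det A_U=\det((1-\epsilon)K_U)$. By Equation 1, the signed measures $\mu_{A_S}$ therefore average exactly to $\mu_{(1-\epsilon)K}$. Since $\|\mu_{A_S}\|_1\ge1$, both claims follow once we show

$$\mathbb E\big[\mathbf 1_{\mathcal G^c}\|\mu_{A_S}\|_1\big]\le2\epsilon/N. \tag{7}$$

With the eigenvectors of $A_S$ fixed, $\mu_{A_S}$ is affine in each eigenvalue $\lambda_j\ge0$. It is a probability measure when all $\lambda_j\in\{0,1\}$. Multilinear interpolation gives

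$$\|\mu_{A_S}\|_1\le\prod_j(\lambda_j+|1-\lambda_j|)\le\exp\Big(2\sum_j(\lambda_j-1)_+\Big).$$

The $D\times D$ matrix $Y=\sum_{i\in S}a_ia_i^\top$ has the same nonzero eigenvalues as $A_S$. Let $\theta=\epsilon r\ge2$. Expand $\det(I+e^{\theta(Y-I)})$ as a sum over subsets of the eigenvalues. Keeping the empty subset and, on $\mathcal G^c$, the subset of eigenvalues above one, we get

$$\mathbf 1_{\mathcal G^c}\|\mu_{A_S}\|_1\le\det\big(I+e^{\theta(Y-I)}\big)-1. \tag{8}$$

For a symmetric $D\times D$ matrix $C$, let $\widehat C$ be the induced derivation on the exterior algebra of $\mathbb R^D$. The map $C\mapsto\widehat C$ is linear, and the eigenvalues of the symmetric matrix $\widehat C$ are the subset sums of those of $C$. Thus $\operatorname{tr}e^{\widehat C}=\det(I+e^C)$, and each $\widehat{u_iu_i^\top}$ is a projection.

For a fixed symmetric $X_0$ and independent random symmetric $X_i$, Tropp (2012, Lemma 3.4) gives

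$$\mathbb E\operatorname{tr}\exp\Big(X_0+\sum_iX_i\Big)\le\operatorname{tr}\exp\Big(X_0+\sum_i\log\mathbb Ee^{X_i}\Big).$$

Take $X_0=-\theta\widehat I$ and $X_i=\theta\mathbf 1_{i\in S}\widehat{a_ia_i^\top}$. Then $\log\mathbb Ee^{X_i}=w_i\widehat{u_iu_i^\top}$, where

$$w_i=\ln\big(1+\pi_i(e^{\theta\|a_i\|^2}-1)\big).$$

If $\pi_i=1$, then $w_i=\theta(1-\epsilon)p_i$. Otherwise $\theta\|a_i\|^2\le\epsilon$, and $e^x-1\le(1+\epsilon)x$ on $[0,\epsilon]$. In both cases $w_i\le\theta(1-\epsilon^2)p_i$.

Since $\sum_ip_iu_iu_i^\top=VV^\top\preceq I$, the matrix $-\theta I+\sum_iw_iu_iu_i^\top$ is at most $-\theta\epsilon^2I$. So the determinant in Equation 8 has expectation at most

$$(1+e^{-\theta\epsilon^2})^D\le(1+\epsilon/N^2)^N\le1+2\epsilon/N.$$

This proves Equation 7. ∎

### A.4. Proof of Proposition 3

The *mass* of a set is the sum of its $p_j$. By Equation 2, each set $\{j:j\sim i\}$ has mass at most $4/\delta^4$. By (F3) and Chernoff bounds, the following hold with probability at least $1-1/(2N)$: Step 3 of Algorithm 1 succeeds, there are $\tilde O(k)$ centers, and every list has length $\tilde O(1)$. Comparing every item with every center then gives the stated time and size.

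*Most strong pairs share a center.* Fix $i$ and let $\Gamma=\{j:|\rho_{ij}|>\delta\}$. Suppose $j_1,\dots,j_q\in\Gamma$ are pairwise unrelated under $\sim$. With signs chosen to match those of $\rho_{ij_l}$,

$$q^2\delta^2\le\Big\|\sum_l\pm u_{j_l}\Big\|^2\le q+q^2\delta^2/2,$$

so $q\le2/\delta^2$.

Call $j\in\Gamma$ *light* if $\Gamma_j=\{c\in\Gamma:c\sim j\}$ has mass less than $\tau$. Choose a maximal pairwise unrelated family of light items. Their sets $\Gamma_j$ cover all light items, so the light items have total mass at most $2\tau/\delta^2=\gamma^4$.

If $j\in\Gamma$ is not light, then $\Gamma_j$ contains a center except with probability $N^{-5}$, and that center lies in $\mathcal C(i)\cap\mathcal C(j)$. A union bound over all $i,j$ costs $N^{-3}\le1/(2N)$. Fix a summary for which none of these failures occurs.

For distinct $i,j\in S$, set $F_{ij}=A_{ij}$ if $|\rho_{ij}|>\delta$ and the two items share no center. Set all other entries of $F$ to zero. Equation 3 follows from the accuracy of the $z_i$ and from $|A_{ij}|\le|\rho_{ij}|$. Each such ordered pair contributes $\pi_i\pi_jA_{ij}^2\le p_ip_j$ to $\mathbb E\|F\|_F^2$, and in each of them $j$ is light for $i$. So $\mathbb E\|F\|_F^2\le\gamma^4k$.

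*Running time.* There are $O(\log N)$ distinct values of $\pi_i$. Skipping through each group by geometric gaps draws $S$ in $\tilde O(1+|S|)$ time. Next, place each $i\in S$ in one bucket for each center in $\mathcal C(i)$, and list the pairs within each bucket. The size of a bucket is a sum of independent indicators with mean at most $8r/\delta^4+2$, so its second moment is $\tilde O(1)$. As there are $\tilde O(k)$ centers, the expected time and $\mathbb E\operatorname{nnz}(T)$ are $\tilde O(k)$. ∎

### A.5. Proof of Proposition 4

*The subroutine* LARGEENTRIES. This is a standard heavy-hitter construction (compare Charikar et al., 2002; Pagh, 2013). Given products with an $n\times n$ kernel $C$, it finds a symmetric matrix within $\zeta=\delta/2$ of $C$ in every entry, except with probability $\beta=\gamma/t_*$.

Label the items by distinct strings of $\ell=\lceil\log_2N\rceil$ bits, and let $\vartheta=\zeta^2/(8\ell)$. In one trial, draw independent $\xi_j$ that equal $+1$ or $-1$ with probability $\vartheta/2$ each, and $0$ otherwise. Let $\xi^{(l)}$ keep only the coordinates whose $l$-th bit is one. Row $i$ *nominates* the label whose $l$-th bit is one exactly when $|(C\xi^{(l)})_i|>\zeta/2$.

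Suppose $|C_{ij}|>\zeta$. Rows of $C$ have norm at most one, so the coordinates other than $j$ contribute mean zero and variance at most $\vartheta$ to each test. By Chebyshev's inequality, all $\ell$ contributions are at most $\zeta/2$ in magnitude with probability at least $1/2$. If also $\xi_j\ne0$, then row $i$ nominates $j$. So $\lceil2\vartheta^{-1}\ln(2N^2/\beta)\rceil$ trials nominate all such pairs, except with probability $\beta/2$.

Now apply (F3) to the rows of $C$ and the standard basis vectors. This takes $\tilde O(1)$ products and estimates every $C_{ij}$ within $\zeta$, except with probability $\beta/2$. Enter the estimates symmetrically at the nominated pairs, and zero elsewhere.

On every input, the subroutine uses $\tilde O(1)$ products and $\tilde O(n)$ other operations, and returns $\tilde O(n)$ nonzero entries. Hence each $\Lambda_t$ has $\tilde O(n+\operatorname{nnz}(T))$ nonzero entries. Since $h$ has degree $\tilde O(1)$, the time bounds follow.

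*The iterates stay bounded.* Assume now that $A_S$ is a kernel and Equation 3 holds. Suppose $\|\Lambda_t\|\le t/\delta$. Then $H_t=h(\Lambda_t)$ is a kernel, and $\|T_t-H_t\|_{\max}\le\delta/2$ except with probability $\beta$. Using $(x-\delta)_+\le x^2/(4\delta)$,

$$|(R_t)_{ij}|\le\big(|A_{ij}|+|(H_t)_{ij}|-\delta\big)_+\le\frac{A_{ij}^2+(H_t)_{ij}^2}{2\delta}.$$

The symmetric matrix $R_t$ thus has absolute row sums at most $1/\delta$, and so $\|\Lambda_{t+1}\|\le(t+1)/\delta$. By induction, with probability at least $1-\gamma$ all calls succeed and all $H_t$ are kernels. Assume this event.

*Some residual is small.* Define

$$\Phi(\Lambda)=\max_{0\preceq C\preceq I}\Big(\langle\Lambda,C-A_S\rangle-\tfrac12\|C\|_F^2\Big).$$

Then $\Phi(0)=0$, and the choice $C=A_S$ shows that $\Phi\ge-n/2$. The maximizer is $\sigma(\Lambda)$, the Frobenius projection of $\Lambda$ onto the convex set of kernels. Hence $\nabla\Phi(\Lambda)=\sigma(\Lambda)-A_S$, and this gradient is 1-Lipschitz.

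The matrix $A_S-\sigma(\Lambda_t)$ differs from $T-T_t+F$ by at most $2\delta$ in each entry. By the definition of shrink,

$$\langle R_t,T-T_t\rangle=\|R_t\|_F^2+3\delta\sum_{i,j}|(R_t)_{ij}|.$$

So $\langle R_t,A_S-\sigma(\Lambda_t)\rangle\ge\|R_t\|_F^2-\|R_t\|_F\|F\|_F$, and

$$\Phi(\Lambda_{t+1})-\Phi(\Lambda_t)\le-\tfrac12\|R_t\|_F^2+\|R_t\|_F\|F\|_F\le-\tfrac14\|R_t\|_F^2+\|F\|_F^2.$$

Summing over $t<t_*$ shows that the selected index has $\|R_t\|_F^2\le2\gamma^4n+4\|F\|_F^2$.

For this index, $A_S-H=E+(R_t+F)$, where $\|E\|_{\max}\le\delta+3\delta+\delta/2\le5\delta$ and $\|R_t+F\|_F\le\sqrt{2n}\,\gamma^2+3\|F\|_F$. Theorem 1, with all weights equal to one and $\eta=\gamma$, yields

$$\mathcal W(\mu_{A_S},\mu_H)\le26\gamma n+\frac{3\sqrt n}\gamma\|R_t+F\|_F\le31\gamma n+\frac{9\sqrt n\,\|F\|_F}\gamma.\qquad∎$$

### A.6. Proof of Proposition 5

Reusing marginals along a random order is familiar from parallel sampling (Anari et al., 2024). Our error analysis uses the covering property of DPPs, as in Pemantle & Peres (2014).

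Let $\bar H=(1-2\gamma)H+\gamma I$. By (F1), $\mathcal W(\mu_H,\mu_{\bar H})\le3\gamma n$. The law $\mu_{\bar H}$ has full support.

*Conditioning.* Suppose the items in $O$ have been decided, those in $O_0\subseteq O$ were rejected, and the items in $U$ remain. By Equation 1, the conditional law on $U$ is given by the matrix

$$H^*=\bar H_U-\bar H_{UO}(\bar H_O-\Pi_{O_0})^{-1}\bar H_{OU}.$$

In particular, deciding the first item of a kernel $\left(\begin{smallmatrix}q&w^\top\\w&C\end{smallmatrix}\right)$ gives $C-ww^\top/q$ on acceptance and $C+ww^\top/(1-q)$ on rejection. Both are kernels, by Schur complements, so $H^*$ is a kernel by induction. Moreover $\|w\|_2^2\le q(1-q)$, which has two consequences:

(a) One decision moves the vector of remaining marginals by at most $1$ in $\ell_1$ norm.

(b) By (F1), the two conditional laws on the remaining items are within Wasserstein distance $\|w\|_2^2/(q(1-q))\le1$.

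*Estimating marginals.* Let $J=I-2\Pi_{O_0}$. Then

$$\bar H_O-\Pi_{O_0}=\tfrac12J\big(I+J(2\bar H_O-I)\big),\qquad\|2\bar H_O-I\|\le1-2\gamma.$$

Truncating the Neumann series after $O(\gamma^{-1}\log(1/\gamma))$ terms gives an operator $\widetilde H$ with $\|\widetilde H-H^*\|\le\gamma/2$. For a random sign vector $\xi$, the variable $\xi_i(\widetilde H\xi)_i$ has mean $\widetilde H_{ii}$ and variance at most $\|\widetilde H\|^2\le4$ (Bekas et al., 2007). Average over $\lceil16/\gamma^2\rceil$ sign vectors and clip to $[0,1]$. This uses $\tilde O(1)$ products and gives estimates with $\mathbb E|\hat q_i-H^*_{ii}|\le\gamma$ for all $i\in U$.

*The subroutine* DRAW. Work in rounds. At the start of a round with $u$ undecided items, compute the estimates $\hat q_i$. Then, $\lceil\gamma u\rceil$ times, choose a uniformly random undecided item $i$ and accept it with probability $\hat q_i$. There are $O(\gamma^{-1}\log N)$ rounds, so the cost is as claimed on every input.

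*Accuracy.* Consider one decision, and let $q_i$ be the true conditional marginal given all earlier decisions. Fewer than $\gamma u$ of these were made in the current round. By (a), the average of $|q_i-H^*_{ii}|$ over the undecided items is at most $\gamma/(1-\gamma)\le2\gamma$. The order within a round is independent of the estimates, so the chosen item has $\mathbb E|\hat q_i-q_i|\le3\gamma$.

For a 1-Lipschitz $f$, track its conditional expectation under $\mu_{\bar H}$ given the decisions so far. This starts at $\mu_{\bar H}(f)$ and ends at the value of $f$ on the output. Let $\psi_1$ and $\psi_0$ be its values after accepting and after rejecting the chosen item. By (b), $|\psi_1-\psi_0|\le2$. The expected change in one step is $\mathbb E[(\hat q_i-q_i)(\psi_1-\psi_0)]$, which is at most $6\gamma$ in magnitude. Summing over the $n$ steps and adding $3\gamma n$ completes the proof. ∎

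### A.7. Proof of Theorem 2

*DPPs.* Fix a summary satisfying Proposition 3. The time bounds in Propositions 4 and 5 hold for every pool. Since $\mathbb En\le4rk$ and $\mathbb E\operatorname{nnz}(T)=\tilde O(k)$, the expected time is $\tilde O(k)$.

Let $\nu_S$ be the output law given $S$. The output is always a subset of $S$, so the failure event in Proposition 4 adds at most $\gamma n$ to the error. On $\mathcal G$ we therefore have

$$\mathcal W(\nu_S,\mu_{A_S})\le41\gamma n+9\sqrt n\,\|F\|_F/\gamma.$$

By Cauchy–Schwarz, the right side has expectation at most $164\gamma rk+18\gamma\sqrt r\,k\le182\epsilon k$.

Let $f$ be 1-Lipschitz with $f(\emptyset)=0$, so that $|f|\le N$. By Proposition 2, the event $\mathcal G^c$ contributes at most $2\epsilon$ to $|\nu(f)|$, and hence

$$|\nu(f)-\mu_{(1-\epsilon)K}(f)|\le182\epsilon k+4\epsilon.$$

By (F1), $\mathcal W(\mu_{(1-\epsilon)K},\mu_K)\le\epsilon k$. The total error is at most $187\epsilon k$, so running the algorithms with $\epsilon/187$ proves the claim.

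*$k$-DPPs.* Let $e_j$ be the $j$-th elementary symmetric polynomial of the eigenvalues of $L$, and let $\alpha=e_{k-1}/e_k$. In $O(ND^2)$ time, compute $\alpha$ and $V=(\alpha^{-1}I+BB^\top)^{-1/2}B$. Let $K=V^\top V$ and $X\sim\mu_K$. Given $|X|=j$, the set $X$ follows the $j$-DPP of $L$.

The size $|X|$ is a sum of independent Bernoulli variables, with $\Pr(|X|=j)\propto\alpha^je_j$. This sequence is log-concave and takes equal values at $k-1$ and $k$, so both are modes. Every mode of such a sum is within one of its mean (Darroch, 1964), so $k-1\le\operatorname{tr}K\le k$.

Suppose $k\ge\epsilon^{-2}$. By (F2), the distance from $\mu_K$ to the $k$-DPP is at most $\mathbb E\big||X|-k\big|\le\sqrt k+1\le2\epsilon k$. Our sampler for $\mu_K$ is thus within $3\epsilon k$ of the $k$-DPP. Adding or removing arbitrary items to reach size $k$ at most doubles the error.

Suppose $k<\epsilon^{-2}$. Markov's inequality gives $\Pr(|X|<2k)\ge1/2$, so the mode $k$ has probability at least $1/(4k)$. Let $q=\lceil4k\ln(1/\epsilon)\rceil$, and build the summary with accuracy $\epsilon/(qk)$. Each draw is then within total variation distance $\epsilon/q$ of $\mu_K$. Make $q$ draws and return the first of size $k$, or a fixed $k$-set if there is none. The total variation error is at most $2\epsilon$, so the Wasserstein error is at most $4\epsilon k$. Since $qk=\mathrm{poly}(1/\epsilon)$, the resource bounds are unchanged.

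Replacing $\epsilon$ by $\epsilon/6$ finishes both cases. ∎

### A.8. Proof of Theorem 3

Let $m$ exceed a large absolute constant. For any graph $\Gamma$ on $m$ vertices, a random symmetric signing of its adjacency matrix has norm at most $C\sqrt m$ with positive probability, where $C$ is absolute. This is the standard norm bound for symmetric matrices with independent, bounded, centered entries. Divide such a signing by $C\sqrt m$ to get $A^\Gamma$. Then $K^\Gamma=(I+A^\Gamma)/2$ is a kernel of trace $m/2$.

For a sample $X$ of this DPP, let $x_i=2\cdot\mathbf 1_{i\in X}-1$. Equation 1 gives $\mathbb E\prod_{i\in U}x_i=\det A^\Gamma_U$. This equals $-(A^\Gamma_{ij})^2$ for $U=\{i,j\}$, and is $O(m^{-2})$ for $|U|=4$.

The Gilbert–Varshamov bound provides $2^{\Omega(m^2)}$ graphs that pairwise differ in $\Omega(m^2)$ edges. Take two of them, ordered so that $|\Gamma\setminus\Gamma'|=\Omega(m^2)$, and set

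$$f=\frac1m\sum_{\{i,j\}\in\Gamma\setminus\Gamma'}x_ix_j.$$

The mean of $f$ is $-\Omega(1)$ under the first DPP and zero under the second. Separating equal, adjacent and disjoint pairs of edges, under either law

$$\mathbb Ef^2\le m^{-2}\cdot O\big(m^2+m^3\cdot m^{-1}+m^4\cdot m^{-2}\big)=O(1).$$

By Cauchy–Schwarz, $|\mu(f)-\mu'(f)|^2\le\|\mu-\mu'\|_1\big(\mu(f^2)+\mu'(f^2)\big)$. So these DPPs are pairwise at total variation distance at least some absolute $c_1>0$. For $m=N$ and $c<c_1/2$, no two can share a summary. This proves the first claim.

For the second claim, let $m=\min\{N,\lfloor c_1/(5\epsilon)\rfloor\}$ and $b=\lfloor N/m\rfloor$. Form block-diagonal kernels with $b$ blocks from the family above, padded with diagonal entries $1/2$. The Gilbert–Varshamov bound gives $2^{\Omega(bm^2)}=2^{\Omega(Nm)}$ such kernels that pairwise differ in at least $b/2$ blocks.

Under any coupling, the two samples disagree in each differing block with probability at least $c_1$. The pairwise Wasserstein distances are therefore at least $c_1b/2\ge c_1N/(4m)>2\epsilon k$. All these kernels need distinct summaries, so $s=\Omega(Nm)$. ∎
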